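# IMPOSING THE PRIOR AFTER THE DATA: OPTIMAL RATES FOR PSEUDO-MEASUREMENT FILTERS AND TOTAL VARIATION FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prior can be imposed by fitting the data first and then applying the prior in many small steps. Approximate Bayesian compressed sensing (ABCS) does this with Kalman updates, and nonlinear diffusion does it with gradient steps. Neither estimate is defined by an optimality condition, so the error bounds of convex regularization do not apply. We prove that ABCS attains the least squares rate for every seminorm and every sensing matrix, and that it recovers sparse signals from Gaussian measurements at a nearly optimal rate. We then bound the risk of the gradient flow of any seminorm by a dyadic sum of minimax risks, and show that this bound can be attained. Total variation flow achieves the standard rates of total variation regularization on grids of every dimension. In dimension three and higher it is minimax optimal up to a constant.

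## 1. INTRODUCTION

A structured signal can be estimated from few or noisy observations by penalizing a suitable norm. For sparse vectors, nearly optimal error bounds are known for basis pursuit [1], the Dantzig selector [2] and the LASSO [3]. For images, total variation (TV) regularization [4] is optimal or nearly so [5, 6]. A general theory covers least squares over any convex set [7]. All these analyses start from the fact that the estimate solves an optimization problem involving the data.

Carmi, Gurfil, Kanevsky and Ramabhadran [8] proposed a different procedure, called ABCS (see also [9]). It processes the data once. It then splits the semi-Gaussian prior $\exp(-\|\beta\|_1^2/2\sigma^2)$ into equal factors and absorbs each factor as a linearized pseudo-measurement. The recovery bound quoted in [8] is a theorem about a convex program, which the recursion is not shown to solve. Kalman-type methods with guarantees, such as [10], call a convex solver.

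If the covariance is held fixed, the same procedure becomes a gradient flow started at the data. The best known example is TV flow [11]. On a path graph it coincides with TV regularization [12], but this fails on general graphs [13]. Known bounds on the time it needs to flatten its input are deterministic [14], and for white noise they grow as a power of the number of pixels. We know of no earlier optimal risk bound for TV flow beyond one dimension.

This work shows that both procedures lose little or nothing by imposing the prior last. Section 2 treats ABCS. Section 3 treats gradient flows, and shows that TV flow removes white noise in logarithmic time. An example shows that the covariance update can save a factor $\log n$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $c,C$ are positive absolute constants that may change from line to line.

## 2. RECOVERY BY PSEUDO-MEASUREMENTS

### 2.1. The Recursion

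We observe

$$y=H\beta+z,\qquad H\in\mathbb R^{m\times n},$$

scaled so that the nominal noise covariance is $I$. Let $f$ be a seminorm with $f(v)\le G\|v\|$, and consider the prior $\exp(-\alpha f(\beta)^2/2)$.

**Algorithm 1** (ABCS with weight $\alpha>0$, initial precision $\epsilon>0$ and $d$ updates)

1. Set $\tau=\alpha/d$, $P_0=(H^TH+\epsilon I)^{-1}$ and $\hat\beta_0=P_0H^Ty$.
2. For $k=0,\dots,d-1$, choose $g_k\in\partial f(\hat\beta_k)$ and set

$$\hat\beta_{k+1}=\hat\beta_k-\frac{\tau P_kg_kg_k^T\hat\beta_k}{1+\tau g_k^TP_kg_k},\qquad P_{k+1}^{-1}=P_k^{-1}+\tau g_kg_k^T .$$

The algorithm of [8] has $f=\|\cdot\|_1$, $g_k=\operatorname{sign}(\hat\beta_k)$, $G^2=n$, $\alpha=\sigma^{-2}$ and small $\epsilon$. We measure the size of one update by

$$\gamma=\tau G^2/\epsilon .$$

### 2.2. Arbitrary Seminorms and Matrices

**Theorem 1 (Oracle Inequality)** *Let $\gamma\le1$. Suppose that $\lambda>0$ and $\rho\ge0$ satisfy $\langle z,Hv\rangle\le\lambda f(v)+\rho\|Hv\|$ for all $v$. Then*

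$$\|H(\hat\beta_d-\beta)\|^2\le(\hat\beta_d-\beta)^TP_d^{-1}(\hat\beta_d-\beta)\le\rho^2+\epsilon\|\beta\|^2+3\alpha f(\beta)^2+\frac{9\lambda^2}{\alpha}.$$

All proofs are collected in the Appendix.

To interpret the bound, let $z\sim\mathcal N(0,I)$ and $f(\beta)\le R$. Let $r$ satisfy

$$E\sup\{\langle z,Hv\rangle: f(v)\le R,\ \|Hv\|\le r\}\le r^2 .$$

This condition defines the usual rate $r^2$ of constrained least squares [7]. By Gaussian concentration, the hypothesis of Theorem 1 holds with $\lambda=2r^2/R$ and $\rho=2r$, with probability at least $1-e^{-r^2/2}$. The choice $\alpha=\lambda/R$ then gives the bound $28r^2+\epsilon\|\beta\|^2$.

For the $\ell_1$ norm and columns of norm at most one, we can instead take $\lambda=2\sqrt{\log n}$, $\rho=0$ and $\epsilon=\alpha=\lambda/R$. Then $d=n$ updates give squared prediction error at most $26R\sqrt{\log n}$, with probability at least $1-2/n$.

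### 2.3. Sparse Signals

We use the following form of restricted isometry, with $\eta>0$:

$$\big|\,\|Hv\|-\|v\|\,\big|\le\eta\|v\|_1\quad\text{for all }v. \tag{1}$$

A matrix with independent $\mathcal N(0,1/m)$ entries satisfies (1) with $\eta=C\sqrt{\log(n)/m}$, with probability at least $1-1/n$. This is the matrix deviation inequality [15] on the $\ell_1$ ball.

**Theorem 2 (Sparse Recovery)** *Let $f=\|\cdot\|_1$, let $\beta\ne0$ be $s$-sparse, and put $F=\|\beta\|_1$. Assume (1) with $s\eta^2\le1/600$. Let $\lambda>0$ satisfy $\lambda\ge\max(\|H^Tz\|_\infty,\eta\|z\|)$. Suppose that, for a sufficiently large absolute constant $C_0$,*

$$\Lambda:=\alpha F\ge C_0\lambda\log^2\frac1{s\eta^2},\qquad \epsilon\le\min\Big(1,\frac{\lambda^2}{F^2}\Big),\qquad \gamma(2+\log d)\le\min\Big(1,\frac\lambda F\Big).$$

*Then $\|\hat\beta_d-\beta\|\le C\Lambda\sqrt s$ and $\|\hat\beta_d-\beta\|_1\le C\Lambda s$.*

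The last condition holds for all large $d$.

### 2.4. Discussion

For a Gaussian matrix with $m\ge Cs\log n$ and standard Gaussian noise, we may take $\lambda=C\sqrt{\log n}$ with high probability. The smallest admissible $\alpha$ gives

$$\|\hat\beta_d-\beta\|^2\le Cs\log n\cdot\log^4\frac{m}{s\log n}.$$

This is the rate of the Dantzig selector times a power of the logarithm of the oversampling ratio. Without noise, $\lambda$ is arbitrary and the error can be made arbitrarily small. Tuning $\alpha$ requires knowing $\|\beta\|_1$ up to a constant factor.

The proofs start from the energy identity of recursive least squares. Related rank-one methods appear in optimization in relative scale [16]. The scalar recursion in Appendix A is familiar from greedy approximation [17], and the last iterate is handled by the suffix averaging of Shamir and Zhang [18]. The main step in Theorem 2 is that the normalized error is squared each time the accumulated prior weight is quadrupled.

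## 3. DIFFUSION OF NOISY FIELDS

### 3.1. Freezing the Covariance

In this section $y=\beta+z$ with $z\sim\mathcal N(0,I_n)$. If $P_k$ is held at $I$, Algorithm 1 is an Euler scheme for the gradient flow of $f^2/2$. Up to a change of time, this flow is

$$\dot u_t\in-\partial f(u_t),\qquad u_0=y .$$

We write $S_ty=u_t$. The solution is unique and Lipschitz in time, and each $S_t$ is 1-Lipschitz [19]. Since $f$ is even, $S_t$ is odd.

### 3.2. A Bound in Terms of the Minimax Risk

Let $\mathcal M(R)=\inf_{\hat\beta}\sup_{f(\beta)\le R}E\|\hat\beta-\beta\|^2$, with the infimum over all estimators. We stop the flow at

$$t_R=\min\{t\ge0:\ Ef(S_tz)\le R\}.$$

This is the time at which pure noise has become as smooth as the signal. It does not depend on the data.

**Theorem 3 (Risk of Gradient Flows)** *For every seminorm $f$ and every $R>0$,*

$$\sup_{f(\beta)\le R}E\|S_{t_R}y-\beta\|^2\le 90+88\sum_{j\ge0}2^{-j}\mathcal M(2^jR).$$

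In particular, suppose that $\mathcal M(r)\le Ar^a$ for $r\ge R$, with $a<1$. Then the flow has risk $O_a(1+AR^a)$. Thus it attains every such rate that any estimator attains. The sum plays the role of the entropy integral for least squares [20].

The proof separates signal from noise, and then uses the law of the diffused noise as a prior. The closest earlier idea is the theorem of Kur, Putterman and Rakhlin [21] that the variance of least squares is bounded by the minimax rate. We also use an information inequality of the kind in [22].

### 3.3. Total Variation Flow

Consider the grid $\{1,\dots,N\}^p$ with $N\ge2$ and $n=N^p$. For an edge $e=\{a,a'\}$ write $|\nabla_eu|=|u_a-u_{a'}|$, and let $f(u)=\sum_e|\nabla_eu|$. Here the geometry gives more than Theorem 3.

**Theorem 4 (TV Flow)** *Let $t\ge C\log n$ if $p=2$, and $t\ge C\sqrt{\log n}$ if $p\ge3$. Then $E\|S_tz\|^2\le C$, and for every $\beta$,*

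$$E\|S_ty-\beta\|^2\le C+Cp\sum_e\min\big(t|\nabla_e\beta|,\ t^2\big).$$

One stopping time, independent of the signal, therefore serves both signals of bounded variation and signals with few jumps. In both cases the rates are those that Hütter and Rigollet [5] proved for TV regularization, including the logarithms.

For fixed $p$ and $\delta>0$, the minimax risk is at least of order $R\sqrt{\log n}$ when $Cp\sqrt{\log n}\le R\le n^{1-\delta}$ [6]. This range includes the usual scaling $R\asymp n^{1-1/p}$. Hence **for $p\ge3$, TV flow is minimax optimal up to a constant** throughout the range.

### 3.4. Simple Example

The sum in Theorem 3 cannot be replaced by its first term. Let $J$ be even. Split $u$ into a scalar $u_0$ and blocks $u^{(j)}$ of dimensions $n_j=100^j$, for $1\le j\le J$. Thus $J\asymp\log n$. Define

$$a_j=\sqrt{n_j}\,\|u^{(j)}\|,\qquad f(u)=4|u_0|+\max_j\Big(2a_j+\sum_{i>j}a_i\Big).$$

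**Theorem 5 (The Logarithm Is Necessary)** *For this norm, $\mathcal M(r)\le\min(n,Cr)$. There is a signal with $f(\beta)=J$ such that, with probability at least $0.4$,*

$$\inf_{t\ge0}\|S_ty-\beta\|^2\ge J^2/16 .$$

*For the same signal, Algorithm 1 with suitable parameters has squared error at most $CJ$ with probability at least $0.9$.*

Theorem 3 gives $O(J^2)$ here, so it is tight. The loss occurs at every stopping time, and the covariance update removes it.

## 4. CONCLUSIONS

With the Kalman covariance, imposing the prior after the data achieves the least squares rate for every seminorm. Without the covariance, the risk is controlled by the minimax risks at larger radii, and TV flow matches the standard bounds for TV regularization.

Two gaps remain. We do not know whether the oversampling factor in Theorem 2 is needed. For planar grids, Theorem 4 exceeds the minimax lower bound by $\sqrt{\log n}$, as does the bound of [5].

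# Appendix

## A. PROOF OF THEOREM 1

Write $\|v\|_A^2=v^TAv$ and

$$M_k=\tau\sum_{i<k}g_ig_i^T,\qquad A_k=P_k^{-1}=H^TH+\epsilon I+M_k .$$

Put $F=f(\beta)$, $f_k=f(\hat\beta_k)$, $h_k=\hat\beta_k-\beta$ and $D_k=\|h_k\|_{A_k}^2$. Since $f$ is a seminorm, $g_k^T\hat\beta_k=f_k$ and $|g_k^Tu|\le f(u)$ for all $u$. In particular $\tau g_k^TP_kg_k\le\gamma$.

Let $b=H^Ty$. The Sherman–Morrison formula gives $\hat\beta_k=P_kb$, so

$$A_kh_k=H^Tz-\epsilon\beta-M_k\beta. \tag{2}$$

Also $\|\hat\beta_k-u\|_{A_k}^2=b^TP_kb-2b^Tu+u^TA_ku$. Taking differences gives, for every $u$,

$$\begin{aligned}\|\hat\beta_{k+1}-u\|_{A_{k+1}}^2-\|\hat\beta_k-u\|_{A_k}^2&=\tau(g_k^Tu)^2-\frac{\tau f_k^2}{1+\tau g_k^TP_kg_k}\\&\le\tau f(u)^2-\frac{\tau f_k^2}{1+\gamma}.\end{aligned} \tag{3}$$

Let $a^2=\rho^2+\epsilon\|\beta\|^2+\alpha F^2$. Multiply (2) by $h_k^T$, and use the hypothesis, the bound $\beta^TM_k\beta\le\alpha F^2$ and Cauchy–Schwarz. This gives $D_k\le\lambda f(h_k)+a\sqrt{D_k}$, and hence

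$$D_k\le a^2+2\lambda(F+f_k).$$

Set $E_k=D_k-a^2-2\lambda F-k\tau F^2$. Then $E_k\le2\lambda f_k$, and (3) with $u=\beta$ gives $E_{k+1}\le E_k-\tau f_k^2/2$. If $E_d>0$, every $E_k$ is positive and

$$\frac1{E_{k+1}}-\frac1{E_k}\ge\frac{\tau f_k^2}{2E_k^2}\ge\frac{\tau}{8\lambda^2}.$$

So $E_d\le8\lambda^2/\alpha$ in all cases. The theorem follows from $2\lambda F\le\alpha F^2+\lambda^2/\alpha$. *QED.*

## B. PROOF OF THEOREM 2

We keep the notation of Appendix A. Let $S$ be the support of $\beta$, and put

$$\kappa=\tau F,\qquad\theta_k=k\kappa,\qquad L_k=\|h_k\|_1,\qquad D(\theta_k)=D_k .$$

Thus $\theta_d=\Lambda$. The hypotheses imply that $\gamma F$, $\epsilon F$ and $\kappa n=\gamma\epsilon F$ are at most $\lambda$, and that $\epsilon\|\beta\|^2\le\lambda^2$. By (2),

$$\|A_kh_k\|_\infty\le\theta_k+2\lambda. \tag{4}$$

Condition (1) gives $|\|Hv\|^2-\|v\|^2|\le\eta\|v\|_1(2\|v\|+\eta\|v\|_1)$. Polarize with two vectors of unit $\ell_1$ norm, and then rescale. This gives, for all $a,b$,

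$$|\langle Ha,Hb\rangle-\langle a,b\rangle|\le2\eta\big(\|a\|\|b\|_1+\|a\|_1\|b\|+\eta\|a\|_1\|b\|_1\big). \tag{5}$$

### B.1. Descent

Let $v$ vanish on $S$. Apply (3) to $u=\beta+v$ and use $f_k^2/(1+\gamma)\ge2Ff_k-(1+\gamma)F^2$. We obtain

$$\|h_{k+1}-v\|_{A_{k+1}}^2-\|h_k-v\|_{A_k}^2\le2\kappa(F+\|v\|_1-f_k)+\tau\|v\|_1^2+\kappa\lambda. \tag{6}$$

By (1), $\|(h_k)_S\|_1\le\sqrt s(\sqrt{D_k}+\eta L_k)$. Therefore

$$F-f_k\le2\|(h_k)_S\|_1-L_k\le2\sqrt{sD_k}-L_k/2. \tag{7}$$

By (4), $D_k\le(\theta_k+2\lambda)L_k$, so $2\sqrt{sD_k}\le L_k/4+4s(\theta_k+2\lambda)$. Taking $v=0$ in (6) now gives

$$D_{k+1}-D_k\le\kappa\big(8s(\theta_k+3\lambda)-L_k/2\big).$$

Summing this inequality has two consequences. First,

$$D(\theta')\le D(\theta)+32s\theta'^2\qquad(\theta\le\theta',\ \lambda\le\theta'). \tag{8}$$

Second, if $\theta\in[\lambda,2\Lambda/3]$ is an even multiple of $\kappa$, then some $k$ satisfies

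$$\theta\le\theta_k<3\theta/2,\qquad L_k\le4D(\theta)/\theta+72s\theta. \tag{9}$$

### B.2. Squaring the Error

**Lemma 1** *There are absolute constants $c_1>0$ and $C_1\ge33$ with the following property. Let $\theta\in[8\lambda,\Lambda/4]$ be an even multiple of $\kappa$, and put $\omega^2=\eta^2+\theta/F$. If $s\theta^2\le D(\theta)\le c_1\theta^2/\omega^2$, then*

$$D(4\theta)\le C_1\big(\omega^2D(\theta)^2/\theta^2+s\theta^2\big).$$

**Proof** Choose $k$ as in (9), and write $h=h_k$, $L=L_k$ and $X=\omega L+\theta\sqrt s$. By (8) and (9), $L\le CD(\theta)/\theta$ and $D_k\le CD(\theta)$. It suffices to prove $D(4\theta)\le CX^2$.

Whenever $\theta_j\le4\theta$, the entries of $B_j=\epsilon I+M_j$ are at most $5\omega^2$ in absolute value. Hence

$$|a^TB_jb|\le5\omega^2\|a\|_1\|b\|_1,\qquad\|a\|_{A_j}\le\|a\|+4\omega\|a\|_1. \tag{10}$$

*Step 1: the error is close to a bounded sparse vector.* Let $a$ be the soft thresholding of $h$ at level $2\theta$. By (4), (5) and (10),

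$$\|a\|^2+2\theta\|a\|_1=\langle a,h\rangle\le\Big(\tfrac74\theta+7\omega^2L+2\eta\|h\|\Big)\|a\|_1+2\eta L\|a\| .$$

We have $\omega^2L\le Cc_1\theta$ and $\eta\|h\|\le\eta\sqrt{D_k}+\eta^2L\le C\sqrt{c_1}\,\theta$. For small $c_1$ the parenthesis is at most $2\theta$, so $\|a\|\le2\eta L$.

Let $K_0=\lceil1/(600\eta^2)\rceil$. Obtain $v_0$ from $h-a$ by deleting the coordinates in $S$, keeping only the $K_0$ largest of the rest in absolute value, and rounding toward zero to multiples of $\kappa$. Then $\|v_0\|_\infty\le2\theta$, both $\|v_0\|_1$ and $\|h-v_0\|_1$ are at most $L$, and

$$\|h-v_0\|\le2\eta L+2\theta\sqrt s+L/\sqrt{K_0}+\kappa\sqrt n\le CX .$$

By (10), $\|h-v_0\|_{A_k}\le CX$.

*Step 2: the error follows the soft thresholding of this vector.* Put

$$\xi_i=\operatorname{sign}(v_i),\qquad v_{i+1}=v_i-\kappa\xi_i,\qquad N_i=\|\xi_i\|_1,\qquad i_*=2\theta/\kappa,$$

where $\operatorname{sign}(0)=0$. Then $v_{i_*}=0$ and $\kappa\sum_iN_i\le L$. Let $e_i=\|h_{k+i}-v_i\|_{A_{k+i}}$.

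Fix $i<i_*$. Write $A=A_{k+i}$ and $w=h_{k+i}-v_{i+1}$. Let $O$ be the complement of $S\cup\operatorname{supp}v_i$. Expanding a square and comparing coordinates give, respectively,

$$\|w\|_A^2\le e_i^2+2\kappa\,\xi_i^TAw,\qquad F+\|v_{i+1}\|_1-f_{k+i}\le\|w_S\|_1-\langle\xi_i,w\rangle-\|w_O\|_1 .$$

Therefore (6) implies

$$e_{i+1}^2-e_i^2\le2\kappa\big[\xi_i^T(A-I)w+\|w_S\|_1-\|w_O\|_1\big]+\tau L^2+\kappa\lambda. \tag{11}$$

Let $r^2=N_i+s$. Then $r^2\le1/(200\eta^2)$, so $14\eta r\le1$. From $\|w\|\le\|w\|_A+\eta\|w\|_1$ and $\|w\|_1\le r\|w\|+\|w_O\|_1$ we get

$$\|w\|_1\le2r\|w\|_A+2\|w_O\|_1 .$$

By (5),

$$\begin{aligned}\xi_i^T(H^TH-I)w+\|w_S\|_1&\le(2\eta N_i+\sqrt s)\|w\|_A+7\eta r\|w\|_1\\&\le(16\eta N_i+2\sqrt s)\|w\|_A+\|w_O\|_1 .\end{aligned}$$

Cauchy–Schwarz and (10) give $\xi_i^TB_{k+i}w\le\sqrt5\,\omega N_i\|w\|_A$. So the bracket in (11) is at most $C(\omega N_i+\sqrt s)\|w\|_A$. Moreover,

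$$\|w\|_A\le e_i+\kappa\sqrt n+4\omega\kappa N_i\le e_i+CX .$$

Now sum (11), using $\kappa\sum_{i<i_*}(\omega N_i+\sqrt s)\le2X$ and $i_*(\tau L^2+\kappa\lambda)\le3X^2$. For $\bar e=\max_{i\le i_*}e_i$ we obtain $\bar e^2\le CX^2+CX\bar e$. Hence $D_{k+i_*}=e_{i_*}^2\le CX^2$. Since $\theta_{k+i_*}\le4\theta$, (8) finishes the proof. *QED.*

### B.3. Iteration

Let $\Delta=\min(\lambda F,\lambda^2/\eta^2)$. By (2) and Cauchy–Schwarz,

$$D_0\le\|z\|^2+\epsilon\|\beta\|^2\le\lambda^2/\eta^2+\lambda^2 .$$

Choose $k$ with $\theta_k\in[\lambda,2\lambda]$. Theorem 1, applied to the first $k$ updates with $\rho=0$, gives $D_k\le\lambda^2+15\lambda F$. By (8),

$$D(\theta)\le15\Delta+33s\theta^2\qquad(\theta\ge2\lambda). \tag{12}$$

Let $K$ be a large constant. Choose an even multiple $\vartheta_0$ of $\kappa$ in $[K\lambda,(K+2)\lambda]$, and put $\vartheta_j=4^j\vartheta_0$. Let $J$ be the least integer with $2^J\ge\log(1/(s\eta^2))$. If $C_0$ is large, then $\vartheta_J\le\Lambda/2$.

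We claim that $D(\vartheta_j)\le2C_1s\vartheta_j^2$ for some $j\le J$. Suppose not, and put $\delta_j=D(\vartheta_j)/(30e\Delta)$. Then (12) gives $\delta_0\le1/e$. For $\theta\ge K\lambda$ we have $\omega^2/\theta^2\le2/(K\Delta)$. Thus, for large $K$, Lemma 1 applies at $\vartheta_j$ whenever $j<J$ and $\delta_j\le1$. Its second term is at most half of $D(\vartheta_{j+1})$, so

$$\delta_{j+1}\le(120eC_1/K)\,\delta_j^2\le\delta_j^2 .$$

It follows that $D(\vartheta_J)\le30e\,e^{-2^J}\lambda^2/\eta^2\le30e\,s\lambda^2$, a contradiction.

The claim, (8) and (9) show that $D_d\le Cs\Lambda^2$, and that $L_k\le Cs\Lambda$ for some $k\le d$.

### B.4. The Last Iterate

Let $U_j$ be the average of $f_j^2,\dots,f_d^2$. Perform one extra update, and sum (3) from $j$ to $d$ with $u=\hat\beta_j$. This gives $U_j\le(1+\gamma)f_j^2$. Hence

$$(d-j)U_{j+1}=(d-j+1)U_j-f_j^2\le(d-j+\gamma)U_j .$$

Iterating from the index $k$ found above gives $f_d^2\le f_k^2e^{\gamma(2+\log d)}$. Therefore

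$$f_d\le\big(1+\min(1,\lambda/F)\big)(F+L_k)\le F+\lambda+2L_k .$$

By (7), $L_d\le2(f_d-F)+4\sqrt{sD_d}\le Cs\Lambda$. By (1), $\|h_d\|\le\sqrt{D_d}+\eta L_d\le C\Lambda\sqrt s$. *QED.*

## C. PROOF OF THEOREM 3

We use two standard facts [23]. If $\psi$ is 1-Lipschitz, then $\operatorname{Var}\psi(z)\le1$, and $\log Ee^{a(\psi(z)-E\psi(z))}\le a^2/2$ for all real $a$.

**Lemma 2 (Separation of Signal and Noise)** *Let $f=f'+f''$ be a sum of seminorms with $f''\le\Psi\|\cdot\|$. For all vectors $\beta,z$,*

$$\|S_t(\beta+z)-\beta-S_tz\|\le2\sqrt{tf'(\beta)}+4t\Psi .$$

**Proof** Let $u_t=S_t(\beta+z)$, $w_t=S_tz$ and $e_t=u_t-w_t-\beta$, so that $e_0=0$. For almost every $t$, write $-\dot u_t=g'+g''$ and $-\dot w_t=q'+q''$ as sums of subgradients of $f'$ and $f''$. Monotonicity gives $\langle g'-q',u_t-w_t\rangle\ge0$. Hence

$$\frac12\frac d{dt}\|e_t\|^2\le\langle g'-q',\beta\rangle-\langle g''-q'',e_t\rangle\le2f'(\beta)+2\Psi\|e_t\| .$$

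So the maximum $\bar e$ of the error norm on $[0,t]$ satisfies $\bar e^2\le4tf'(\beta)+4t\Psi\bar e$. *QED.*

**Lemma 3** *Let $w=w(z)$ be an odd 1-Lipschitz map into $\mathbb R^n$, and let $Ef(w)\le r$ with $r>0$. Then $E\|w\|^2\le11\mathcal M(r)+9$.*

**Proof** Let $P$ be the law of $w$. It is centered, so $\log Ee^{\langle a,w\rangle}\le\|a\|^2/2$. The variational formula for relative entropy then gives, for every law $Q$,

$$\|\operatorname{mean}(Q)\|^2\le2\,\mathrm{KL}(Q\,\|\,P). \tag{13}$$

The set $\Omega=\{f\le2r\}$ has $P(\Omega)\ge1/2$. Let $W$ have law $P(\cdot\mid\Omega)$, and put $V=E\|W\|^2$. Let $Y=W/2+z'$ with an independent standard Gaussian $z'$. The mutual information satisfies

$$I(W;Y)\le E\,\mathrm{KL}\big(\mathcal N(W/2,I)\,\|\,\mathcal N(0,I)\big)=V/8 .$$

Apply (13) to the conditional law of $W$ given $Y$, and average:

$$E\|E[W\mid Y]\|^2\le2I(W;Y)+2\log\frac1{P(\Omega)}\le\frac V4+2\log2 .$$

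Since $f(W/2)\le r$, the Bayes risk of estimating $W/2$ is at most $\mathcal M(r)$. Thus $\frac14(\frac34V-2\log2)\le\mathcal M(r)$, and $V\le\frac{16}3\mathcal M(r)+2$.

Finally, $\operatorname{Var}\|w\|\le1$, so conditioning on $\Omega$ changes $E\|w\|$ by at most $\sqrt2$. Hence $E\|w\|^2\le1+(\sqrt V+\sqrt2)^2\le2V+5$. *QED.*

**Proof of the theorem** Put $\phi(t)=E\|S_tz\|^2$ and $\Phi(t)=Ef(S_tz)$. Both are continuous. Since $\langle g,u\rangle=f(u)$ for $g\in\partial f(u)$,

$$\phi'(t)=-2\Phi(t),\qquad\phi(0)=n. \tag{14}$$

Let $T_j$ be the first time at which $\Phi\le2^jR$. These times are finite by (14) and vanish for large $j$. Also $T_0=t_R$. On $[T_{j+1},T_j)$ we have $\Phi>2^jR$. So (14) and Lemma 3 give

$$2^{j+1}R\,(T_j-T_{j+1})\le\phi(T_{j+1})\le11\mathcal M(2^{j+1}R)+9 .$$

Summing yields $Rt_R\le9+11\sum_{j\ge1}2^{-j}\mathcal M(2^jR)$. Lemma 3 also gives $\phi(t_R)\le11\mathcal M(R)+9$. By Lemma 2 with $f''=0$, the risk is at most $2\phi(t_R)+8Rt_R$. *QED.*

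## D. PROOF OF THEOREM 4

Let $\mathcal E$ be the set of edges with $|\nabla_e\beta|>t$. Apply Lemma 2 with

$$f''(u)=\sum_{e\in\mathcal E}|\nabla_eu|\le2\sqrt{p|\mathcal E|}\,\|u\| .$$

This reduces the theorem to the bound $\phi(t)\le C$. By (14), it suffices to prove that bound at the smallest stated time.

### D.1. Dimension Two

Fix $t$ and let $w=S_tz$. For a rectangle $Q$ of the grid, put $\nu(Q)=E\sum_{e\subset Q}|\nabla_ew|$. If its side ratio is at most two, then

$$\|w_Q\|\le C\sum_{e\subset Q}|\nabla_ew|+|Q|^{-1/2}\Big|\sum_{a\in Q}w_a\Big| .$$

This is the planar Sobolev–Poincaré inequality, which is scale invariant, applied to the piecewise constant extension of $w$.

The normalized sum is centered and 1-Lipschitz in $z$, so its expected absolute value is at most one. Also $\operatorname{Var}\|w_Q\|\le1$. Hence there is an absolute constant $B$ such that

$$\nu(Q)\le1\quad\Longrightarrow\quad E\|w_Q\|^2\le B. \tag{15}$$

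We cover the grid by at most $1+9\Phi(t)$ such rectangles, in the spirit of [24]. If $\Phi(t)\le1$, the grid itself suffices. Otherwise, let $Q(a,r)$ be the set of grid points within $\ell_\infty$ distance $r$ of $a$. Its side ratio is at most two. Let $r(a)$ be the largest integer $r\ge0$ with $\nu(Q(a,r))\le1$.

Repeatedly choose an uncovered point $a_i$ with the largest radius $r_i=r(a_i)$, and add $Q(a_i,r_i)$ to the cover. Distinct centers satisfy $\|a_i-a_j\|_\infty>\max(r_i,r_j)$.

Suppose that a point $x$ lies in both $Q(a_i,r_i+1)$ and $Q(a_j,r_j+1)$. If $a_i-x$ and $a_j-x$ had the same sign pattern in $\{-,0,+\}^2$, we would have $\|a_i-a_j\|_\infty\le\max(r_i,r_j)$. So each point, and hence each edge, lies in at most nine enlarged rectangles. Each enlarged rectangle has $\nu>1$, so there are at most $9\Phi(t)$ of them.

By (15), $\phi\le B(1+9\Phi)$. With (14), this gives

$$\phi(t)\le B+ne^{-2t/(9B)},$$

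which is bounded at $t=C\log n$.

### D.2. Dimension Three and Higher

Let $\bar z$ be the average of the coordinates of $z$. The flow preserves averages and commutes with adding constants. So $w_t=S_tz-\bar z\mathbf 1=S_t(z-\bar z\mathbf 1)$ has average zero, and is odd and 1-Lipschitz in $z$.

With $b=C\sqrt{\log n}$, the following event has probability at least $1-n^{-2}$:

$$\Big|\sum_{a\in Q}w_t(a)\Big|\le b\sqrt{|Q|}\quad\text{for every box }Q\text{ and every }t\le40b. \tag{16}$$

Indeed, each sum divided by $\sqrt{|Q|}$ is centered and 1-Lipschitz in $z$. It is also $2p\sqrt n$-Lipschitz in $t$, because each coordinate moves at speed at most $2p$. Gaussian concentration and a union bound over at most $n^2$ boxes and a time mesh of width $1/(2p\sqrt n)$ give (16).

Assume (16), and put $\theta(t)=\|w_t\|_\infty\le b$. Consider a time in $(0,40b)$ at which $\theta>0$, both $\theta$ and $w$ are differentiable, and the flow equation holds. By symmetry we may assume that $A=\{a:w_t(a)=\theta\}$ is nonempty. Each coordinate in $A$ has derivative $\dot\theta$. When we sum the flow equation over $A$, the internal edges cancel and each boundary edge contributes $-1$. Thus

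$$\dot\theta=-|\partial A|/|A|. \tag{17}$$

Let $\ell=\lceil(2b/\theta)^{2/p}\rceil$. If $\ell\le N$, partition the grid into boxes with all sides in $[\ell,2\ell]$. Otherwise use the whole grid as a single box. In either case, the average of $w_t$ on each box $Q$ is at most $\theta/2$. Since $w_t\ge-\theta$ everywhere, the fraction $\pi=|A\cap Q|/|Q|$ is at most $3/4$.

Take two independent uniform points of $Q$, and change one into the other a coordinate at a time. The $i$th change takes place on a uniformly distributed line of $Q$ in direction $i$, and there are at least $|Q|/(2\ell)$ such lines. Membership in $A$ can change only if that line contains a boundary edge. Writing $\partial_QA$ for the boundary edges inside $Q$, we get

$$2\pi(1-\pi)\le2\ell\,|\partial_QA|/|Q| .$$

So $|\partial_QA|\ge|A\cap Q|/(4\ell)$. Sum over the boxes and use (17):

$$\dot\theta\le-\frac1{4\ell}\le-\frac18\Big(\frac\theta{2b}\Big)^{2/3}.$$

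Hence $\theta$ reaches zero by time $24\cdot2^{2/3}b<40b$.

On the event (16) we therefore have $S_{40b}z=\bar z\mathbf 1$. Off this event we use $\|S_tz\|\le\|z\|$. By Cauchy–Schwarz,

$$\phi(40b)\le1+n^{-1}(E\|z\|^4)^{1/2}\le3 .$$

*QED.*

## E. PROOF OF THEOREM 5

Since $f(u)\ge4|u_0|+\sum_ja_j$, we have $\langle z,u\rangle\le\lambda(z)f(u)$, where

$$\lambda(z)=\max\Big(|z_0|/4,\ \max_j\|z^{(j)}\|/\sqrt{n_j}\Big),\qquad E\lambda(z)\le2+\sum_j\sqrt{2/n_j}\le C .$$

If $f(\beta)\le r$, the error $h$ of the projection of $y$ onto $\{f\le r\}$ satisfies $\|h\|^2\le\langle z,h\rangle\le2r\lambda(z)$. The estimator $y$ has risk $n$. This proves the bound on $\mathcal M$.

Take $\beta_0=J/4$, with all other coordinates zero. By Chebyshev's inequality, with probability at least $0.96$ the flow starts with $a_j\in[n_j/2,2n_j]$ for every $j$. Assume this event, together with the independent event $z_0\le0$.

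Along the flow, $-2n_j\le\dot a_j\le0$. While $a_j>n_j/4$, we have $a_j>2\sum_{i<j}a_i$. Then no index below $j$ attains the maximum in $f$, and the blocks below $j$ do not move. Each block needs time at least $1/8$ to fall to $a_j=n_j/4$. By downward induction, $a_j>n_j/4$ for all $t<(J-j+1)/8$.

For $t\le J/16$, block $J/2$ therefore contributes at least $n_{J/2}/16\ge J^2/16$ to the squared error. The scalar coordinate evolves by soft thresholding at level $4t$. For $t\ge J/16$ it is nonpositive, so it contributes at least $J^2/16$.

Finally, $\lambda(z)\le2$ with probability at least $0.9$. On this event apply Theorem 1 with $H=I$, $\lambda=2$, $\rho=0$, $\alpha=\epsilon=1/J$ and $d\ge G^2$. The squared error is at most $CJ$. *QED.*

## F. REFERENCES

[1] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements", *Comm. Pure Appl. Math.*, vol. 59, 2006.

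[2] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when p is much larger than n", *Ann. Statist.*, vol. 35, 2007.

[3] P. Bickel, Y. Ritov, and A. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector", *Ann. Statist.*, vol. 37, 2009.

[4] L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms", *Physica D*, vol. 60, 1992.

[5] J.-C. Hütter and P. Rigollet, "Optimal rates for total variation denoising", *COLT*, 2016.

[6] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, "Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers", *NIPS*, 2016.

[7] S. Chatterjee, "A new perspective on least squares under convex constraint", *Ann. Statist.*, vol. 42, 2014.

[8] A. Carmi, P. Gurfil, D. Kanevsky, and B. Ramabhadran, "ABCS: approximate Bayesian compressed sensing", IBM Research Report RC24816, 2009.

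[9] A. Carmi, P. Gurfil, and D. Kanevsky, "Methods for sparse signal recovery using Kalman filtering with embedded pseudo-measurement norms and quasi-norms", *IEEE Trans. Signal Process.*, vol. 58, 2010.

[10] N. Vaswani, "Analyzing least squares and Kalman filtered compressed sensing", arXiv:0903.5074, 2009.

[11] F. Andreu, C. Ballester, V. Caselles, and J. M. Mazón, "Minimizing total variation flow", *Differential Integral Equations*, vol. 14, 2001.

[12] G. Steidl, J. Weickert, T. Brox, P. Mrázek, and M. Welk, "On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs", *SIAM J. Numer. Anal.*, vol. 42, 2004.

[13] C. Kirisits, O. Scherzer, and E. Setterqvist, "Invariant φ-minimal sets and total variation denoising on graphs", *SIAM J. Imaging Sci.*, vol. 12, 2019.

[14] Y. Giga and R. V. Kohn, "Scale-invariant extinction time estimates for some singular diffusion equations", *Discrete Contin. Dyn. Syst.*, vol. 30, 2011.

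[15] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets", *Geometric Aspects of Functional Analysis*, Springer, 2017.

[16] Y. Nesterov, *Lectures on Convex Optimization*, Chapter 7, Springer, 2018.

[17] R. DeVore and V. Temlyakov, "Some remarks on greedy algorithms", *Adv. Comput. Math.*, vol. 5, 1996.

[18] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes", *ICML*, 2013.

[19] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[20] L. Birgé and P. Massart, "Rates of convergence for minimum contrast estimators", *Probab. Theory Related Fields*, vol. 97, 1993.

[21] G. Kur, E. Putterman, and A. Rakhlin, "On the variance, admissibility, and stability of empirical risk minimization", *NeurIPS*, 2023.

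[22] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory", *AISTATS*, 2016.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[24] A. Cohen, R. DeVore, P. Petrushev, and H. Xu, "Nonlinear approximation and the space BV(ℝ²)", *Amer. J. Math.*, vol. 121, 1999.
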